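\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\kk}{\Bbbk}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cost}{\mathsf{cost}}
\DeclareMathOperator{\sep}{\mathsf{sep}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf The worst-case information ratio of\\ bipartite secret sharing is $n^{1/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
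\noindent An access structure is $m$-partite if its $n$ participants form $m$
groups of interchangeable members. The standard construction realizes it with
shares $O(n^{m-1})$ times as long as the secret, and some bipartite structures
are known to need the ratio $\Omega(\sqrt n)$. We construct perfect linear
schemes, with long vectors as secrets, which come close to the lower bounds.
First, every bipartite access structure has information ratio at most
$n^{1/2+o(1)}$. This determines the worst-case exponent for linear schemes and
for arbitrary ones. More generally, up to factors $n^{o(1)}$, the two groups can
be given the ratios $H$ and $n/H$ for any $1\le H\le n$, and in the worst case
this trade-off is optimal. Second, for fixed $m$ every $m$-partite access
structure has information ratio $O(n\log^{m-1}n)$. No exponent below $1$ works
for all $m$.
\end{abstract}

\section{Introduction}

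In a secret sharing scheme \cite{blakley,shamir} a dealer gives shares to $n$
participants. Sets in a prescribed family $\Gamma$, the \emph{access structure},
can compute the secret from their shares, and all other sets learn nothing about
it. Thus all our schemes are perfect. The family $\Gamma$ is nonempty, upward
closed, and $\emptyset\notin\Gamma$. A scheme is \emph{linear} if the secret and
the shares are linear images of a uniformly random vector over a finite field.
The secret may have any dimension; such schemes are also called multilinear.

The \emph{ratio} of a participant is the entropy of its share divided by that of
the secret. The largest ratio is the \emph{information ratio}, or
\emph{complexity}, of the scheme. Its infimum over all schemes for $\Gamma$ is
$\sigma(\Gamma)$, and its infimum over the linear ones is $\lambda(\Gamma)$. The
best lower bound that follows from the Shannon inequalities is $\kappa(\Gamma)$,
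so $\kappa\le\sigma\le\lambda$.

An access structure is \emph{$m$-partite} if the participants are divided into
groups $N_1,\dots,N_m$, and whether $I\in\Gamma$ depends only on the vector
$(|I\cap N_1|,\dots,|I\cap N_m|)$. For $m=2$ the minimal qualified vectors form a
\emph{staircase}
\begin{equation}\label{eq:stair}
 (i_1,j_1),\dots,(i_\ell,j_\ell),\qquad i_1<\dots<i_\ell,\quad j_1>\dots>j_\ell .
\end{equation}
Ideal bipartite and tripartite structures were characterized in \cite{PS,FMP}.
Non-ideal bipartite ones were studied by Farr\`as, Metcalf-Burton, Padr\'o and
V\'azquez \cite{FMPV}, and by Csirmaz, Mat\'u\v s and Padr\'o \cite{CMP}. A
continuous version of the Shannon bound is treated in \cite{CMP,Cs20}.

The paper \cite{CMP} is our starting point. Its Theorem 4.3 gives staircases with
$\kappa=\Omega(\sqrt n)$, and it asks whether $\kappa$ can grow linearly with $n$
on bipartite structures. Its optimal linear schemes for non-ideal structures
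cover regular staircases of height one and one further example. For an arbitrary
$m$-partite structure one can use $m$ threshold schemes for each minimal vector.
This gives $\lambda=O(n^{m-1})$, hence $O(n)$ for staircases, and we know of no
published general bound with a smaller exponent.

\subsection*{Main results}

The upper bounds below are attained by linear schemes over finite fields of any
prescribed odd characteristic. The secrets are long, and no bound on their length
is claimed. We write $\Lambda(n)$ for a factor of the form
$\exp\big(O(\sqrt{\log n\log\log n}\,)\big)=n^{o(1)}$.

a) In Section \ref{sec:bipartite} we prove that every bipartite access structure
on $n$ participants satisfies
$$\lambda(\Gamma)\le\sqrt n\,\Lambda(n).$$
Consequently the maxima of $\kappa$, $\sigma$ and $\lambda$ over these structures
are all $n^{1/2+o(1)}$. In particular the question of \cite{CMP} has a negative
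answer, even with $\lambda$ in place of $\kappa$.

b) The same construction gives, for any $1\le H\le n$, ratio at most
$H\Lambda(n)$ in $N_1$ and at most $(n/H)\Lambda(n)$ in $N_2$. In the worst case
this is optimal up to the factors $\Lambda(n)$, also among non-linear schemes.

c) In Section \ref{sec:multi} we prove that for fixed $m$ every $m$-partite
access structure satisfies
$$\lambda(\Gamma)=O(n\log^{m-1}n).$$
So the exponent does not grow with the number of groups. Csirmaz's argument
\cite{Cs97} gives $m$-partite structures with $\kappa=\Omega(n^{1-1/(m-1)})$,
hence $1$ is the best exponent valid for all $m$.

\smallskip
The schemes come from sheaves on curves in a product of projective lines. Several
ingredients have precedents. Secret sharing on algebraic curves is due to Chen
and Cramer \cite{CC}. Describing a sheaf by the dimensions of the cohomology of
its twists follows Eisenbud and Schreyer \cite{ES}, and our composition is the
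tensor product of bimodules of Artin and Van den Bergh \cite{AV}. We compute with
the access functions of non-perfect schemes \cite{FHKP}, and our truncation is a
sheaf version of the passage from partial to perfect linear schemes \cite{JK}.
Lemma \ref{lem:net} is modelled on the fact that a tropical curve of degree
$O(\sqrt M)$ passes through $M$ given points, see \cite{Mi}. Section
\ref{sec:multi} uses two known ideas: reduction to slice structures \cite{LV},
and the low cost of slices for long secrets \cite{AA,ABFNP}.


\section{Definitions and basic tools}\label{sec:tools}

Fix an uncountable algebraically closed field $\kk$ of odd characteristic, let
$\PP$ be the projective line over $\kk$, and let $m\ge2$. We write
$x^+=\max(x,0)$, and $\one_i$ for the $i$-th unit vector. A sheaf on $\PP^m$ is
called \emph{semisimple} if it is a finite direct sum of one-dimensional
skyscraper sheaves at points of $\kk^m$.

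\begin{definition}
A \emph{curve sheaf of degree $d\ge1$} is a coherent sheaf $F$ on $\PP^m$ with
the following properties for every $i$. Its support is finite over the $i$-th
factor; its direct image on that factor is a vector bundle of rank $d$; and its
\emph{fibre} $F|_{x_i=\alpha}$ is semisimple for all but finitely many
$\alpha\in\kk$. The \emph{table} of $F$ is
$$K_F(z)=\dim H^0(F(-z)),\qquad z\in\ZZ^m .$$
\end{definition}

By finiteness, the coordinates of the points in a general fibre avoid any given
finite set. Translations of $\kk^m$ do not change the table, and twists shift it.
Vector bundles on $\PP$ split into line bundles. So if all coordinates except
$z_i$ are fixed, the direct image is $\bigoplus_l\OO(e_l-1-z_i)$ and
$$K_F(z)=\sum_{l=1}^d(e_l-z_i)^+ .$$
The integers $e_l$ are the \emph{break points} on this line. If $F(-z)$ has no
cohomology, then all break points on the line through $z$ in direction $i$ equal
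$z_i$.

A \emph{secret} of $F$ is a semisimple quotient $S=F/F'$. The kernel $F'$ is a
curve sheaf of the same degree. The \emph{uncertainty} of the secret is
$$\rho(z)=K_F(z)-K_{F'}(z),$$
the rank of the map $H^0(F(-z))\to H^0(S(-z))$. Multiplying by linear forms that
do not vanish on the support of $S$ shows that $\rho$ is non-increasing. For
example, $\delta$ general fibres in direction $i$ form a secret with uncertainty
\begin{equation}\label{eq:fibres}
 \rho(z)=K_F(z)-K_F(z+\delta\one_i).
\end{equation}

The first tool imposes general linear equations on several secrets. To get a
sheaf, each equation must live at a single point. Averaging over a finite group
makes this restriction harmless.

\begin{lemma}\label{lem:glue}
Let $F_a$, $a\in\mathcal A$, be finitely many curve sheaves with degrees $d_a$,
secrets $S_a=F_a/F'_a$ and uncertainties $\rho_a$. Let $\cE$ be a finite family
of subsets of $\mathcal A$ with integer weights $L_E\ge0$. For some $r\ge1$ there
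are curve sheaves $G'\subseteq G\subseteq G^+$ of degree $r\sum d_a$ such that
$G^+$ and $G'$ are direct sums of $r$ translates of $\bigoplus F_a$ and of
$\bigoplus F'_a$, the quotient $G^+/G'$ is semisimple,
$\dim G^+/G\le r\sum L_E$, and
\begin{equation}\label{eq:glue}
 \frac{K_G}r=\sum_aK_{F'_a}+\max_{I\subseteq\mathcal A}
 \Big(\sum_{a\in I}\rho_a-\sum_{E\cap I\ne\emptyset}L_E\Big).
\end{equation}
\end{lemma}
\begin{proof}
The supports of the $S_a$ generate an additive group $\Theta\subset\kk^m$, which
is finite as the characteristic is positive. Put $r=|\Theta|$, and replace each
pair $(F_a,S_a)$ by the direct sum of its $\Theta$-translates. This defines $G^+$
and $G'$. Trivialize $\OO(-z)$ on $\kk^m$ in the standard, translation invariant
way. Then the image $W_a$ of $H^0(F_a(-z))$ in
$\bigoplus_{\tau\in\Theta}S_{a,\tau}$ is $\Theta$-invariant and has dimension
$r\rho_a(z)$. Let $W=\bigoplus W_a$.

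For each pair $(E,\tau)\in\cE\times\Theta$ choose $L_E$ linear functionals on
$\bigoplus_{a\in E}S_{a,\tau}$. Let $G$ be the subsheaf of $G^+$ on which they all
vanish. Then $K_G(z)-K_{G'}(z)$ is the dimension of their common kernel in $W$.

By Rado's theorem \cite{Ra}, general vectors $v_i$ taken from subspaces $V_i$,
$1\le i\le k$, span a space of dimension
$\min_J(\dim\sum_{i\in J}V_i+k-|J|)$. Hence for a general choice the rank of our
functionals on $W$ is
$$\min_{J\subseteq\cE\times\Theta}\Big(\dim V_J+\sum_{(E,\tau)\notin J}L_E\Big),$$
where $V_J\subseteq W^*$ is spanned by all functionals allowed for the pairs in
$J$. The minimized function is submodular and $\Theta$-invariant. So the union of
all minimizers is a minimizer, and it has the form $\cE'\times\Theta$. For such a
set $\dim V_J=r\sum_{a\in\bigcup\cE'}\rho_a(z)$. The common kernel therefore has
dimension
$$r\max_{\cE'\subseteq\cE}\Big(\sum_{a\notin\bigcup\cE'}\rho_a(z)-\sum_{E\notin\cE'}L_E\Big).$$
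As $\rho_a$ and $L_E$ are non-negative, this maximum equals the one in
(\ref{eq:glue}). There are countably many $z$ and $\kk$ is uncountable, so one
choice works for all of them.
\end{proof}

The second tool substitutes one table into another. Let $P$ be a curve sheaf on
$\PP^2$ with coordinates $(x,u)$, and $F$ a curve sheaf on $\PP^m$ with
coordinates $(u,y)$, where $y$ has $m-1$ components. Pull both back to the space
with coordinates $(x,u,y)$, take their tensor product, twist it by $\OO(1)$ in
$u$, and push it forward to the space with coordinates $(x,y)$. The result is
denoted by $P\circ F$.

\begin{lemma}\label{lem:compose}
$P\circ F$ is a curve sheaf of degree $d_Pd_F$. Let $p_i$ be the break points of
$K_P(x,\cdot)$ and $e_l$ those of $K_F(\cdot,y)$. Then
\begin{equation}\label{eq:compose}
 K_{P\circ F}(x,y)=\sum_lK_P(x,-e_l)=\sum_iK_F(-p_i,y).
\end{equation}
After a general translation of $P$, a secret of $P$ or of $F$ with uncertainty
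$\rho$ induces a secret of $P\circ F$. Its uncertainty is obtained by writing
$\rho$ in place of $K_P$, respectively $K_F$, in {\upshape(\ref{eq:compose})}.
\end{lemma}
\begin{proof}
The fibre product of the two supports is finite over every factor. So all
projections involved are affine on the supports, and the direct image of the
tensor product on the $u$-line is the tensor product of the direct images. Hence
$K_{P\circ F}(x,y)=\sum_{i,l}h^0(\OO(p_i+e_l-1))=\sum_{i,l}(p_i+e_l)^+$, which is
(\ref{eq:compose}).

For the same reason the direct image of $P\circ F$ on the $x$-line is that of a
sum of $d_F$ twists of $P$. On any other factor it is that of a sum of $d_P$
twists of $F$. A general fibre in direction $x$ is a sum of general fibres of
$F$, and in any other direction it is a sum of general fibres of $P$. Thus
$P\circ F$ is a curve sheaf. Both $P$ and $F$ are flat over the $u$-line, so
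composing with either of them preserves the exact sequence defining a secret of
the other. The new quotient is a sum of fibres, and the translation makes these
fibres general.
\end{proof}

\begin{definition}
Let $A\subset\QQ^m$ be finite and $f:A\to\QQ_{\ge0}$. A \emph{realization} of $f$
consists of a curve sheaf of degree $d$ with a secret $S$, a positive integer $t$
with $tA\subset\ZZ^m$, and a rational $s>0$, such that
$$\rho(tz)=s\,f(z)\qquad\text{for all }z\in A .$$
Its cost is $td/s$, and $\cost(f)$ is the infimum of these costs. The realization
is \emph{tight} if $\dim S\le s$. In that case $\rho\le s$ everywhere.
\end{definition}

\begin{lemma}\label{lem:rules}
\begin{itemize}
\item[\upshape a)] In a realization $t$ can be replaced by any multiple, keeping
the cost and tightness.
\item[\upshape b)] $\cost(f+g)\le\cost(f)+\cost(g)$, and
$\cost(\theta f)=\theta\cost(f)$ for rational $\theta>0$.
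\item[\upshape c)] For rational $\theta\ge0$ the truncations $(f-\theta)^+$ and
$\min(f,\theta)$ have cost at most $\cost(f)$.
\item[\upshape d)] If $f\le1$, every realization can be made tight at the same
cost.
\end{itemize}
\end{lemma}
\begin{proof}
a) For $w\ge2$ let $\gamma:\PP\to\PP$ be given by $x^w+x+c$ with a general
constant $c$. This map is separable, and unramified over the coordinates of the
points of $S$. Pull back by $\gamma$ in every coordinate and twist by
$(w-1,\dots,w-1)$. The new degree is $w^{m-1}d$. As
$\gamma_*\OO(w-1-wz)=\OO(-z)^{\oplus w}$, the new uncertainty at $wz$ is
$w^m\rho(z)$. The dimension of the secret is also multiplied by $w^m$.

b) Make the two values of $t$ equal by a), make the two values of $s$ equal by
taking several copies, and form the direct sum. For the second claim rescale $s$.

c), d) Taking copies, assume that $\theta s$ is an integer. Apply Lemma
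\ref{lem:glue} with one sheaf and one set of weight $\theta s$. The secret $G/G'$
of $G$ has uncertainty $r(\rho-\theta s)^+$. The secret $G^+/G$ of $G^+$ has
uncertainty $r\min(\rho,\theta s)$ and dimension at most $r\theta s$. For d) take
$\theta=1$.
\end{proof}

\begin{lemma}\label{lem:scheme}
Let $\Gamma$ be $m$-partite, $f:A\to\{0,1\}$, and let $a_1,\dots,a_m$ be positive
integers. Suppose that $(a_1v_1,\dots,a_mv_m)$ is coordinatewise above some point
of $f^{-1}(0)$ for every qualified vector $v$, and below some point of
$f^{-1}(1)$ for every unqualified $v$. Then for every $c>\cost(f)$ there is a
linear scheme for $\Gamma$ with ratio at most $a_ic$ in $N_i$.
\end{lemma}
\begin{proof}
Take a tight realization $(F,S,t,s)$ of cost at most $c$. The dealer's vector is
a section in $H^0(F)$, and the secret is its image in $S$. A member of $N_i$
receives its restrictions to $ta_i$ fibres in direction $i$, that is, $ta_id$
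field elements. Choose the fibres so that their supports are disjoint from each
other and from the support of $S$.

Consider a coalition with vector $v$, and put $z=(ta_1v_1,\dots,ta_mv_m)$. Let $g$
be the product of the linear forms defining its fibres. At any point of the
support of $F$ at most one factor vanishes. So the sections giving this coalition
zero shares form the space $g\cdot H^0(F(-z))$. As $g$ is a unit on the support of
$S$, the image of this space in $S$ has dimension $\rho(z)$. By monotonicity this
is $0$ if $v$ is qualified, and $s=\dim S$ otherwise. These are the correctness
and privacy conditions of a linear scheme.

They are rank conditions on finitely many matrices. So they define a constructible
set over the prime field, and this set is nonempty. Hence it has a point over a
finite field.
\end{proof}


\section{Reusing shares along the antidiagonal}\label{sec:reuse}

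In Sections \ref{sec:reuse}--\ref{sec:bipartite} we have $m=2$. Here we show that
one sheaf can serve arbitrarily many small windows on the line $x+y=0$, at a cost
independent of their number. The basic piece is the following \emph{square
sheaf}.

\begin{lemma}\label{lem:square}
For integers $w\ge1$, $p$, $q$ there is a curve sheaf $F$ of degree $w$ with
$$K_F(x,y)=\begin{cases}(p-x)(q-y)&\text{on the square }[p-w,p]\times[q-w,q],\\
 w\,(p+q-w-x-y)^+&\text{off its interior,}\end{cases}$$
and with Euler characteristic $\chi(F(-x,-y))=w(p+q-w-x-y)$.
\end{lemma}
\noindent We call $p+q-w$ the \emph{level} of this sheaf.
\begin{proof}
Let $c_1,\dots,c_w\in\kk$ be algebraically independent over the prime field. Let
$C\subset\PP^2$ be the union of the lines $Y=c_rX$, and $F=\OO_C(p-1,q-1)$. Put
$i=p-1-x$ and $j=q-1-y$. The sequence
$$0\to\OO(i-w,j-w)\to\OO(i,j)\to\OO_C(i,j)\to0$$
gives the Euler characteristic. On the square its first term has $H^0=H^1=0$, so
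there $K_F=(i+1)(j+1)$.

Now let $i+j=w-2$ and $\min(i,j)<0$. On the $r$-th line a section of
$\OO_C(i,j)$ is a polynomial $\sum_{k=0}^{w-2}a_{k,r}X^k$. On the affine chart
$(X,Y)$ the section is the restriction of a polynomial. So the vector
$(a_{k,r})_r$ is a combination of the vectors $(c_r^e)_r$ with $0\le e\le k$. On
the chart $(1/X,1/Y)$ the section is $X^iY^j$ times a polynomial. So the same
vector is a combination of those with $k-i\le e\le j$. The two ranges are disjoint
and contain $w$ exponents altogether. The corresponding generalized Vandermonde
determinant is nonzero, hence the section is zero.

As $\chi=0$ at such a point, there is no cohomology, and $K_F=\chi^+$ on its row
and on its column. These rows and columns cover all points off the interior of the
square.
\end{proof}

A curve sheaf of degree $d$ is \emph{straight outside} a square $B$ if its table
equals $d(-x-y)^+$ off the interior of $B$.

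\begin{lemma}\label{lem:splice}
Let $B_1,\dots,B_r$ be disjoint closed axis-parallel squares centered on the line
$x+y=0$. Let $G_k$ have degree $d_k$ and be straight outside $B_k$. There is a
curve sheaf $G$, of some degree $d$, with $K_G/d=K_{G_k}/d_k$ on $B_k$ for every
$k$.
\end{lemma}
\begin{proof}
Take $G=G_1\circ(G_2\circ(\cdots\circ G_r))$, and let $(x,y)\in B_k$. For $j\ne k$
all break points of $G_j$ in column $x$ equal $-x$, and all those in row $y$ equal
$-y$. By (\ref{eq:compose}) the latter also holds for the composition of
$G_{k+1},\dots,G_r$. Again by (\ref{eq:compose}), each factor $G_j$ with $j\ne k$
only multiplies the value at $(x,y)$ by $d_j$.
\end{proof}

\begin{definition}
An \emph{array of radius $R$} is a finite family of \emph{windows}
$W_k=(\tau_k,-\tau_k)+[-R,R]^2$, where $R$ and the $\tau_k$ are rational and the
$\tau_k$ differ by at least $20R$.

Let $0<a,b\le2R$ be rational. An \emph{$(a,b)$-chain} in the array is a set
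$A=\bigcup A_k$, where $A_k$ is a finite sequence of rational interior points of
$W_k$, and in each step of the sequence $x$ increases by at least $a$ and $y$
decreases by at least $b$. The \emph{length} of such a sequence is its width
divided by $a$ plus its height divided by $b$.

For real $n>0$ let $T(n;a,b)$ be the supremum of $\cost(f)$ over all functions
$f:A\to\{0,1\}$ on $(a,b)$-chains, in any array, such that each $A_k$ has length
at most $n$.
\end{definition}

An \emph{interval function} on $A$ is the indicator of a set which meets every
$A_k$ in a possibly empty interval of the sequence.

\begin{lemma}\label{lem:basic}
An interval function on an $(a,b)$-chain has cost at most $9/a+9/b$. Moreover,
\begin{equation}\label{eq:base}
 T(n;a,b)\le27\min\Big(\frac1a+\frac{n+1}b,\ \frac{n+1}a+\frac1b\Big).
\end{equation}
\end{lemma}
\begin{proof}
In each window use coordinates relative to its center. We claim that for any
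rational $p_k\in[-R,3R]$ the function equal to $(p_k-x)^+$ on $A_k$ has cost at
most $9$. Scale by $t$ so that all data are integers. In window $k$ take the square
sheaf of level $0$ with $w=9R$, $p=p_k+4R$ and $q=9R-p$. It is straight outside
$[-8R,8R]^2$. For $|x|\le R$ and $-R\le y\le2R$ its table at $(x+4R,y)$ is
$(p_k-x)^+(q-y)$. Combine these sheaves by Lemma \ref{lem:splice}, shift the table
by $(4R,0)$, and take $R$ general fibres in direction $y$ as the secret. By
(\ref{eq:fibres}) the uncertainty on $W_k$ is $d(p_k-x)^+/9$, which proves the
claim.

The indicator of initial segments of the $A_k$ has the form
$\min((p_k-x)^+,a)/a$, so it costs at most $9/a$. By symmetry the indicator of
final segments costs at most $9/b$. An interval function is $(f_1+f_2-1)^+$ for two
such indicators.

For (\ref{eq:base}) let $x_k$ be the first abscissa in $A_k$, and put
$g=\lceil3(x-x_k)/a\rceil+2f$ on $A_k$. This integer function increases along
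$A_k$ and takes values in $[0,3n+3]$. So it is a sum of at most $3n+3$ indicators
of final segments. Now
$$g+3(x_k+2R-x)/a=6R/a+2f+\varepsilon,\qquad0\le\varepsilon<1 .$$
The left hand side costs at most $27(n+1)/b+27/a$, and $f$ is obtained from it by
truncations. The other bound is symmetric.
\end{proof}


\section{Nets}\label{sec:nets}

Let $z_1,\dots,z_r$ be points $z_j=(x_j,y_j)$ with $x_j$ strictly increasing and
$y_j$ strictly decreasing. For $j<l$ the vector $\nu_{jl}=(y_j-y_l,\,x_l-x_j)$ is
positive and normal to the chord $z_jz_l$. A \emph{net} on these points sends a
\emph{flow} from $z_j$ to $z_l$ for each $j<l$, and this flow is a non-negative
multiple of $\nu_{jl}$. Each point also has an \emph{input} and an \emph{output}
in $\RR_{\ge0}^2$. At each point the input plus the arriving flows must equal the
output plus the leaving flows. If the inputs sum to $(H,V)$, the \emph{size} of the
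net is $H+V$.

Draw the first coordinate of each input and output as a flow on a vertical ray,
arriving from above and leaving downwards. Draw the second coordinate on a
horizontal ray, arriving from the left and leaving to the right. For a point $z$
off the drawing let $\alpha(z)\in[0,H]$ be the total first coordinate of the flows
passing to the right of $z$. Let $\beta(z)\in[0,V]$ be the total second coordinate
of those passing above $z$. By conservation $\alpha$ and $\beta$ are constant on
the faces. Crossing an edge towards the lower left increases $(\alpha,\beta)$ by
the flow on the edge, and this flow is normal to the edge. Hence $-(\alpha,\beta)$
is the gradient of a convex piecewise linear function $\Phi$, the \emph{potential}
of the net, which we normalize by $\Phi(0)=0$. As $\alpha$ is non-increasing in
$y$, the potential is supermodular.

The next lemma is the source of the square root. For a rectangle $D$ and $h>0$ let
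$D(h)$ be the part inside $D$ of the ray from its upper left corner in direction
$(h^{-2},-1)$. The vector $(h,1/h)$ is normal to this segment.

\begin{lemma}\label{lem:net}
Let $M\ge2$, and let $D_1,D_2,\dots$ be at most $M$ non-degenerate rational
axis-parallel rectangles, each strictly to the right of and below the previous
one. There are rational numbers $h_i\in[M^{-1/2},M^{1/2}]$, and a rational net of
size at most $5\sqrt M$ on the endpoints of the segments $D_i(h_i)$, whose flow on
$D_i(h_i)$ is at least $(h_i,1/h_i)$.
\end{lemma}
\begin{proof}
Fix $h=(h_i)$ in the cube given by the stated range, and let $z_{2i-1},z_{2i}$ be
the endpoints of $D_i(h_i)$. They depend continuously on $h$. By linear programming
duality, the least size of a net with the required flows is the maximum of
\begin{equation}\label{eq:dual}
 \sum_i(h_iu_i+v_i/h_i),\qquad\text{where }(u_i,v_i)=w_{2i-1}-w_{2i},
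\end{equation}
over all $w_j\in[0,1]^2$ satisfying
\begin{equation}\label{eq:mono}
 \langle w_j-w_l,\nu_{jl}\rangle\ge0\qquad\text{for }j<l .
\end{equation}
Let $\mathcal W(h)$ be the set of such $w$ for which (\ref{eq:dual}) is at least
$5\sqrt M$. These sets are convex, and the graph of $\mathcal W$ is compact. If
$\mathcal W(h)$ is empty for some $h$, it is also empty for a nearby rational $h$,
and we are done. Suppose that it is never empty.

Let $\mathcal H(h,w)$ be the set of points $h'$ of the cube minimizing
$\sum_ih'_i(h_iu_i-v_i/h_i)$. By Kakutani's fixed point theorem there is a pair
with $h\in\mathcal H(h,w)$ and $w\in\mathcal W(h)$. If $h_iu_i>v_i/h_i$ then
$h_i=M^{-1/2}$, and if $h_iu_i<v_i/h_i$ then $h_i=M^{1/2}$. In both cases the
$i$-th term of (\ref{eq:dual}) is at most $2M^{-1/2}$.

For the remaining indices $h_iu_i=v_i/h_i$. By (\ref{eq:mono}) we have
$u_i,v_i\ge0$, and the $i$-th term is $2\sqrt{u_iv_i}$. Here $u_iv_i$ is the area
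of the open rectangle $\{p:w_{2i}<p<w_{2i-1}\}$ in the unit square. These
rectangles are disjoint. Indeed, a common point for $i<l$ would give
$w_{2i}<w_{2l-1}$ in both coordinates, contradicting (\ref{eq:mono}). By the
Cauchy--Schwarz inequality these terms sum to at most $2\sqrt M$. So
(\ref{eq:dual}) is at most $4\sqrt M$, a contradiction.
\end{proof}

The potentials of any number of nets can be built into one table, with the loss of
a constant factor only.

\begin{lemma}\label{lem:local}
For each window $W_k$ of an array let a rational net of size $\omega_k>0$ and with
potential $\Phi_k$ be given. For every sufficiently divisible $t$ there is a curve
sheaf $F$, of some degree $d$, such that at the lattice points of $tW_k$
\begin{equation}\label{eq:local}
 \frac{K_F(z)}d=\frac{t\,\Phi_k(z/t)}{3\omega_k}+\Psi_k(z).
\end{equation}
Here $\Psi_k$ is affine in each variable separately, and
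$-1\le\partial_x\Psi_k\le0$ on $tW_k$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:splice} it suffices to treat one window $W=[-R,R]^2$, provided
that the sheaf is straight outside $[-8R,8R]^2$. Multiplying all flows by a constant
does not change $\Phi/\omega$, so assume that they are integral, and write
$\omega=H+V$ as above. For integers $0\le\alpha\le H$ and $0\le\beta\le V$ put
$$c(\alpha,\beta)=\min_{(x,y)\in W}\big(\Phi(x,y)+\alpha x+\beta y\big).$$
Scale the plane by $t$ and keep the same notation. Then $R$ and all values of $c$
may be assumed to be multiples of $3$. Every point has a subgradient
$-(\alpha,\beta)$ of this form, so
\begin{equation}\label{eq:legendre}
 \Phi(x,y)=\max_{\alpha,\beta}\big(c(\alpha,\beta)-\alpha x-\beta y\big)\qquad\text{on }W .
\end{equation}
Neighboring values of $c$ differ by at most $R$. We claim that
$$L_{ij}=c(i,j)-c(i-1,j)-c(i,j-1)+c(i-1,j-1)\ge0 .$$
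Let $z=(x,y)$ and $z'=(x',y')$ be minimizers for $(i-1,j-1)$ and $(i,j)$. Estimate
$c(i-1,j)$ and $c(i,j-1)$ from above by inserting two points of $W$. If $y'\ge y$
insert $z$ and $z'$. If $x'\ge x$ insert $z'$ and $z$. Otherwise insert $(x,y')$
and $(x',y)$, and use the supermodularity of $\Phi$. Each case gives the claim.

We take $H+V$ square sheaves of side $9R$. For $1\le i\le H$ the sheaf $X_i$ has
$$\text{right edge }p_i=4R+c(i,V)-c(i-1,V)\quad\text{and level }
 \tfrac13\Big(4R+\sum\nolimits_jL_{ij}\Big).$$
Its secret consists of $3R$ general fibres in direction $y$. For $1\le j\le V$ the
sheaf $Y_j$ has
$$\text{top edge }q_j=4R+c(H,j)-c(H,j-1)\quad\text{and level }\tfrac43R .$$
Its secret consists of $3R$ general fibres in direction $x$. All $p_i$, $q_j$ lie
in $[3R,5R]$, and all levels lie in $[0,2R]$. So the square of $X_i$ contains $W$
and $W+(0,3R)$, and lies in the strip $|x|\le6R$. The symmetric statement holds for
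$Y_j$. By (\ref{eq:fibres}) the uncertainties on $W$ are $3R(p_i-x)$ and
$3R(q_j-y)$.

Apply Lemma \ref{lem:glue} with the sets
$$\{X_i,\dots,X_H\},\qquad\{Y_j,\dots,Y_V\},\qquad\{X_i,\dots,X_H,Y_j,\dots,Y_V\}$$
of weights $12R^2$, $12R^2$ and $3RL_{ij}$, respectively. The resulting sheaf $G$
has degree $9R\omega r$. The subtracted term in (\ref{eq:glue}) depends only on the
largest indices occurring in $I$. So the maximum is attained at some
$I=\{X_1,\dots,X_\alpha,Y_1,\dots,Y_\beta\}$. On $W$ the value for this $I$ is $3R$
times
$$\sum_{i\le\alpha}(p_i-x)+\sum_{j\le\beta}(q_j-y)-4R(\alpha+\beta)
 -\!\!\sum_{i\le\alpha\text{ or }j\le\beta}\!\!L_{ij}
 =c(\alpha,\beta)-c(0,0)-\alpha x-\beta y .$$
On $W$ the tables of the kernels $F'_a$ are affine in each variable, with
$x$-derivative in $[-9R,0]$. Together with (\ref{eq:legendre}) this gives
(\ref{eq:local}).

It remains to check straightness. Let $z=(x,-x)$ with $|x|\ge8R$. Charge each of the
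listed sets to its first member. At $z$ the kernel of each square sheaf has table
$0$, since its level is negative. The uncertainty and the Euler characteristic of
the square sheaf both equal $9R$ times its level, which is exactly the weight
charged to it. Hence (\ref{eq:glue}) gives $K_G(z)=0$, while
$\chi(G(-z))\ge\chi(G^+(-z))-r\sum L_E=0$. So $G(-z)$ has no cohomology. The rows
and columns through these points cover everything off the interior of
$[-8R,8R]^2$.
\end{proof}


\section{Complexity of bipartite access structures}\label{sec:bipartite}

A chain is cut into $M$ blocks. A net of size $O(\sqrt M)$ has an edge inside each
block, and a recursively constructed sheaf moves the points of the block onto that
edge. The resulting uncertainty has the right jumps, but its base level varies
along the chain. Interval functions correct the base level. Their number is
polynomial in $M$, and their cost is only added to the main term.

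\begin{proposition}\label{prop:main}
For $n\ge3$ we have $T(n;a,b)\le\Lambda(n)\sqrt{n/(ab)}+54(1/a+1/b)$.
\end{proposition}
\begin{proof}
For $n>0$ let $B(n)\ge0$ be the least constant for which
$T(n;a,b)\le B(n)\sqrt{n/(ab)}+54(1/a+1/b)$ holds for all $a,b$. If $na\le b$ or
$nb\le a$, then by (\ref{eq:base}) the second term alone suffices. So we may assume
that
\begin{equation}\label{eq:aspect}
 1/a,\ 1/b\le\sqrt{n/(ab)} .
\end{equation}
In particular (\ref{eq:base}) gives $B(n)\le27(n+2)$. We show that if $M\ge16$ is a
power of $4$ and $n>M$, then
\begin{equation}\label{eq:rec}
 B(n)\le C\log^2n\cdot\big(B(4n/M)+M^4\big)
\end{equation}
with an absolute constant $C$. This implies the proposition. Indeed, choose
$\log M=\Theta(\sqrt{\log n\log\log n})$ and iterate (\ref{eq:rec}) with this $M$
until the argument is at most $M$. There are $O(\log n/\log M)$ steps, so
$\log B(n)=O(\log M+\log n\log\log n/\log M)$.

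\smallskip\noindent\textbf{Blocks and classes.}
Let $f:A\to\{0,1\}$ be given. Cut each $A_k$ into at most $M$ intervals of length at
most $n/M$, called \emph{blocks}. The part of $f$ supported on one-point blocks is a
sum of $M$ interval functions. In each window which has other blocks, apply Lemma
\ref{lem:net} to their bounding rectangles. Each of these blocks gets a parameter $h$
and a segment inside its rectangle. The segment covers the full height or the full
width of the rectangle. We treat the blocks of the first kind. The others are treated
in the same way after exchanging the coordinates, which turns nets into nets of the
same size.

Group the blocks, across all windows, so that within a group $h\in[h_0,2h_0]$ and the
width lies in $[R',2R')$. Here $h_0\in[M^{-1/2},M^{1/2}]$ and $R'/a$ are powers of
$2$. The widths lie in $[a,na]$, so there are $O(\log^2n)$ groups. Order each group
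from left to right, and split it into $20$ \emph{classes} by taking every twentieth
block. It is enough to realize, for each class, the function $f_0$ which equals $f$ on
the class and $0$ on the rest of $A$.

\smallskip\noindent\textbf{The shorter chain.}
Fix a class. In each of its blocks write the segment as $x=\xi(y)$, and map the points
of the block by
$$(x,y)\longmapsto(x,-\xi(y)).$$
Let $\tau$ be the midpoint of the horizontal range of the block. The image lies in
the interior of $(\tau,-\tau)+[-R',R']^2$. Blocks have disjoint horizontal ranges, so
these squares form an array of radius $R'$. The slope of $\xi$ is $-h^{-2}$. Hence the
images form an $(a,b')$-chain with $b'=b/(4h_0^2)$, in which each sequence has length
at most $4n/M$. (We have $a,b'\le2R'$ because every block has two points.) Transfer
$f$ to this chain, and take a tight realization $(P,S,t,s)$ whose cost $c'$ is at most
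$T(4n/M;a,b')$ plus an arbitrarily small amount. By Lemma \ref{lem:rules} a), $t$ can
be as large and as divisible as we need.

\smallskip\noindent\textbf{Composition.}
Let $F$, of degree $d$, be the sheaf of Lemma \ref{lem:local} for our nets. For
$z=(x,y)\in A$ let $e_1,\dots,e_d$ be the break points of $F$ in row $ty$, and put
$$g(z)=\frac1{sd}\sum_l\rho_P(tx,-e_l).$$
By Lemma \ref{lem:compose} we have $\cost(g)\le c'$, and $0\le g\le1$ by tightness.

For $z$ in the class let $\theta(z)$ be the proportion of indices $l$ with
$e_l>t\xi(y)$. The proportion with $e_l=t\xi(y)$ is the horizontal second difference
of $K_F/d$ at $(t\xi(y),ty)$. The potential is convex, and its $x$-derivative jumps by
at least $h$ at every point of the segment. So by (\ref{eq:local}) this proportion is
at least
$$\eta=\frac{h_0}{15\sqrt M}\ge\frac1{15M}.$$
We have $\rho_P(tx,-t\xi(y))=sf(z)$, and $\rho_P$ is non-increasing and at most $s$.
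Therefore
\begin{equation}\label{eq:gap}
 g(z)\le\theta(z)\ \text{ if }f(z)=0,\qquad g(z)\ge\theta(z)+\eta\ \text{ if }f(z)=1 .
\end{equation}

\smallskip\noindent\textbf{Correcting the base level.}
The number $-\theta(z)$ is the horizontal forward difference of $K_F/d$ at the same
point. For large $t$ it is the sum of two terms, by (\ref{eq:local}). The first is the
right $x$-derivative of $\Phi_k/(3\omega_k)$ at $(\xi(y),y)$. It can change only at
the endpoints of the segment and where other edges cross it, which happens at $O(M^2)$
points. The second term is $\partial_x\Psi_k$, which is affine in $y$ and lies in
$[-1,0]$. So each block splits into $O(M^2+1/\eta)=O(M^2)$ intervals on each of which
$\theta$ varies by at most $\eta/4$.

Let $E=\lceil4/\eta\rceil=O(M)$. On such an interval put
$g_1=E-\lfloor4\theta_0/\eta\rfloor$, where $\theta_0$ is the minimum of $\theta$
there. Put $g_1=0$ off the class. There are $O(M^3)$ intervals in each window and
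$0\le g_1\le E$, so $g_1$ is a sum of $O(M^4)$ interval functions. By (\ref{eq:gap}),
the function $4g/\eta+g_1$ is at most $E+2$ where $f_0=0$, and at least $E+4$ where
$f_0=1$. Thus $f_0$ is obtained from it by truncations, and
\begin{align*}
 \cost(f_0)&\le\frac{60\sqrt M}{h_0}\;T\Big(\frac{4n}M;\,a,\frac b{4h_0^2}\Big)
   +O(M^4)\Big(\frac1a+\frac1b\Big)\\
 &\le240\,B(4n/M)\sqrt{\frac n{ab}}+O(M^4)\Big(\frac1a+\frac1b\Big).
\end{align*}
The last step uses $M^{-1/2}\le h_0\le M^{1/2}$. Summing over the classes and using
(\ref{eq:aspect}) gives (\ref{eq:rec}).
\end{proof}

\begin{theorem}\label{thm:bipartite}
Let $\Gamma$ be a bipartite access structure on $n\ge3$ participants, and let
$1\le H\le n$. There is a linear scheme for $\Gamma$ with ratio at most $H\Lambda(n)$
in $N_1$ and at most $(n/H)\Lambda(n)$ in $N_2$. In particular
$\lambda(\Gamma)\le\sqrt n\,\Lambda(n)$.
\end{theorem}
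\begin{proof}
By symmetry assume $H\le\sqrt n$, and let $b=\lceil n/H^2\rceil\le n$. Extend the
staircase (\ref{eq:stair}) by $j_0=|N_2|+1$ and $i_{\ell+1}=|N_1|+1$, and put
$$Q_k=\big(3i_k-1,\ b(3j_k-1)\big),\qquad U_k=\big(3i_{k+1}-2,\ b(3j_k-2)\big).$$
The sequence $U_0,Q_1,U_1,\dots,Q_\ell,U_\ell$ is a $(1,b)$-chain of length at most
$3n+6$ in one large window. Let $f(Q_k)=0$ and $f(U_k)=1$. If $(i,j)$ is qualified,
then $(3i,3bj)\ge Q_k$ for some $k$. Otherwise $(3i,3bj)\le U_k$ for some $k$. By
Proposition \ref{prop:main}, $\cost(f)\le\Lambda(n)\sqrt{n/b}$. Lemma
\ref{lem:scheme} gives the ratios $\Lambda(n)\sqrt{n/b}$ and $\Lambda(n)\sqrt{nb}$.
Finally $\sqrt{n/b}\le H$ and $\sqrt{nb}\le\sqrt2\,n/H$.
\end{proof}

For the converse take the staircase with $\ell$ points, $i_1=1$, $j_\ell=0$, and all
steps of width $w\ge2$ and height $1$. It needs at most $\ell(w+1)$ participants. The
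proof of \cite[Theorem 4.3]{CMP} derives from the Shannon inequalities that, if the
ratios are at most $H$ in $N_1$ and at most $V$ in $N_2$, then
$$H\ge\ell-(\ell-1)\frac{V-1}{w-1}.$$
This fails when $\ell>2H$ and $w\ge2V$. So for all $H,V\ge1$ some bipartite structure
on $O(HV)$ participants has no scheme with the ratios $H$ and $V$. Hence Theorem
\ref{thm:bipartite} is optimal in the worst case, up to the factors $\Lambda(n)$. The
case $H=V$ gives the following.

\begin{corollary}
The maxima of $\kappa(\Gamma)$, $\sigma(\Gamma)$ and $\lambda(\Gamma)$ over the
bipartite access structures on at most $n$ participants are all $n^{1/2+o(1)}$. \qed
\end{corollary}


\section{Multipartite access structures}\label{sec:multi}

Let $m\ge2$ be arbitrary, and write $|z|=z_1+\dots+z_m$. For disjoint finite sets
$\cQ,\cU\subset\ZZ^m$ let $\sep(\cQ,\cU)$ be the cost of the function which is $0$ on
$\cQ$ and $1$ on $\cU$. This quantity is subadditive under splitting either set.
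Indeed, tight realizations for the two parts define functions $f_1,f_2$ on all of
$\cQ\cup\cU$ with values in $[0,1]$. Take $(f_1+f_2-1)^+$ if $\cQ$ was split, and
$\min(f_1+f_2,1)$ if $\cU$ was split.

We start with slices. The bound of \cite{ABFNP} for long secrets is $O(k^2)$ on the
$k$-th slice, while we need a bound independent of $k$, given by a curve sheaf.

\begin{lemma}\label{lem:slice}
Let $\cQ$ and $\cU$ be disjoint. If there is an integer $k$ with $|u|\le k$ for all
$u\in\cU$ and $|q|\ge k$ for all $q\in\cQ$, then $\sep(\cQ,\cU)\le4$.
\end{lemma}
\begin{proof}
Let $\Theta=(\ZZ/2^r\ZZ)^m$, with $r$ so large that $\cQ\cup\cU$ embeds in $\Theta$.
Let $V$ be the space of $\kk$-valued functions on the power set of $\Theta$, and
$d=\dim V$. Let $A\subseteq V$ consist of the functions invariant under taking the
symmetric difference with $\cQ$. Let $B_z$ consist of the functions supported on sets
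containing $z$. Then $\dim A\ge d/2=\dim B_z$, and
$$A\cap B_z=0\ \text{ for }z\in\cQ,\qquad\dim(A\cap B_z)\ge d/4\ \text{ for }z\in\cU .$$
The group $\Theta$ acts on $V$ by translation operators $C^z$ with $C^zB_z=B_0$. As
the characteristic is odd, $V$ is the direct sum of the eigenspaces $V_\chi$, where
$\chi$ runs over the characters of $\Theta$.

Let $\iota_\chi:\PP\to\PP^m$ map $x$ to $(\chi(\one_1)x,\dots,\chi(\one_m)x)$. All
these lines pass through $(0,\dots,0)$ and $(\infty,\dots,\infty)$. So a section of
$\bigoplus_\chi\iota_{\chi*}\OO(k)\otimes V_\chi$ has a value in $V$ at each of these
two points. Let $F$ be the subsheaf on which the first value lies in $A$ and the
second lies in $B_0$. It is a curve sheaf of degree $d$.

The sections of $F(-z)$ can be written as $\prod_i(1-xC^{\one_i})^{z_i}g(x)$. Here $g$
is a $V$-valued polynomial of degree at most $k-|z|$, with constant term in $A$ and
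with coefficient of $x^{k-|z|}$ in $C^{-z}B_0=B_z$. Therefore
$$K_F(z)=\begin{cases}0&\text{if }|z|>k,\\ \dim(A\cap B_z)&\text{if }|z|=k,\\
 \dim A+d/2+(k-|z|-1)\,d&\text{if }|z|<k.\end{cases}$$
Take one general fibre as the secret. By (\ref{eq:fibres}) its uncertainty is $0$ on
$\cQ$ and at least $d/4$ on $\cU$. Take $t=1$, $s=d/4$, and truncate at $1$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\pi$ round the $j$-th coordinate down to an integer progression $c+w\ZZ$. Suppose
that $\pi\cQ$ and $\pi\cU$ are disjoint, and that $u_j-(\pi u)_j\le(1-\varepsilon)w$
for all $u\in\cU$, where $\varepsilon>0$ is rational. Then
$\sep(\cQ,\cU)\le\sep(\pi\cQ,\pi\cU)/\varepsilon$.
\end{lemma}
\begin{proof}
Consider the square sheaf of level $0$ with horizontal range $[p',p]$. In a column $x$
of this range its break points are $-p'$ and $-p$, with multiplicities $p-x$ and
$x-p'$. In any other column they all equal $-x$. By Lemma \ref{lem:compose}, composing
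with it in coordinate $j$ replaces $\rho/d$ by its linear interpolation on
$p'\le z_j\le p$, and changes nothing else.

Take a realization for $(\pi\cQ,\pi\cU)$. Interpolate in this way between consecutive
members of $t(c+w\ZZ)$, for the finitely many intervals that we need. The cost does not
change. By monotonicity, the new function is $0$ on $\cQ$. On $\cU$ it is at least
$\varepsilon$. Divide by $\varepsilon$ and truncate at $1$.
\end{proof}

\begin{theorem}\label{thm:multi}
Every $m$-partite access structure $\Gamma$ on $n\ge2$ participants satisfies
$$\lambda(\Gamma)\le m^{O(m^2)}\,n\log^{m-1}n .$$
\end{theorem}
\begin{proof}
Let $L\ge1$ be a power of $2$ and $0\le r\le m$. Say that $(\cQ,\cU)$ has \emph{type}
$(r,L)$ if
\begin{itemize}
\item[(i)] there are no $q\in\cQ$ and $u\in\cU$ with $q\le u$;
\item[(ii)] for some integer $k$ we have $k\le|q|<k+L$ on $\cQ$ and $|u|\le k+2L-2$ on
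$\cU$;
\item[(iii)] in each coordinate, apart from $r$ \emph{free} ones, all points of
$\cQ\cup\cU$ are congruent modulo $4L$.
\end{itemize}
Let $Z(r,L)$ be the supremum of $\sep$ over the pairs of this type. Lemma
\ref{lem:slice} gives $Z(r,1)\le4$. It also gives $Z(0,L)\le4$, since then all
coordinate sums are congruent modulo $4L$. We claim that for $r\ge1$ and $L\ge2$
\begin{equation}\label{eq:recm}
 Z(r,L)\le2Z(r,L/2)+C_m\,Z(r-1,L),\qquad C_m=2m(32m)^{m+1}.
\end{equation}

Split $\cQ$ into two halves given by $k'\le|q|<k'+L/2$, where $k'=k$ or $k'=k+L/2$. Fix
one half. Together with the points $u$ satisfying $|u|\le k'+L-2$ it forms a pair of
type $(r,L/2)$. The remaining points $u$, called \emph{far}, satisfy
\begin{equation}\label{eq:far}
 L/2\le|u|-|q|\le2L
\end{equation}
for every $q$ in the half.

Put $\delta=L/(8m)$, and split the half into at most $(32m)^m$ nonempty classes. In each
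class $q_i\in[c_i,c_i+\delta)$ modulo $4L$ for all $i$, with fixed numbers $c_i$. Fix a
class. Every far $u$ has a free coordinate $j$ with $u_j\notin[c_j-\delta,c_j+\delta)$
modulo $4L$. Otherwise $|u|-|q|$ would be within $2m\delta=L/4$ of a multiple of $4L$,
contradicting (\ref{eq:far}). Split the far points into at most $m$ parts according to
such a $j$, and fix a part.

Round coordinate $j$ down to $\lceil c_j\rceil+4L\ZZ$. Let $D<\delta$ be the largest
amount lost by a point $q$ of the class. Every $u$ of the part loses more than $D$ and
at most $4L-\delta$. Hence $\pi q\le\pi u$ would imply $q\le u$, and (i) is preserved.
Condition (ii) holds with $k'-D$ in place of $k$, and coordinate $j$ is no longer free.
So the rounded pair has type $(r-1,L)$. Lemma \ref{lem:round} applies with
$\varepsilon=1/(32m)$, and (\ref{eq:recm}) follows by subadditivity.

Dividing (\ref{eq:recm}) by $L$ and summing over the powers of $2$ gives
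$Z(1,L)\le8C_mL$. Induction on $r$ then gives
$Z(r,L)\le4(2C_m)^rL(\log_2L)^{r-1}$ for $L\ge2$. Let $L$ be the least power of $2$
exceeding $n$. The qualified and the unqualified vectors of $\Gamma$ form a pair of type
$(m,L)$ with $k=0$. Lemma \ref{lem:scheme} with all $a_i=1$ completes the proof.
\end{proof}

The lower bound is the argument of \cite{Cs97}, applied to a weighted threshold
structure.

\begin{proposition}
For each fixed $m\ge3$ there are $m$-partite access structures on arbitrarily large
numbers $n$ of participants with $\kappa=\Omega(n^{1-1/(m-1)})$.
\end{proposition}
\begin{proof}
Let $t\ge2$ and $\ell=t^{m-1}-1$. For $i\ge2$ let $N_i$ have $t-1$ members of weight
$t^{i-2}$, and let $N_1$ have $\ell-1$ members of weight $1$. A set is qualified if its
weight is at least $\ell$. Then $Y=N_2\cup\dots\cup N_m$ is qualified. Let $B_i$ consist
of the first $i$ members of $N_1$, and let $X_i\subseteq Y$ have weight $\ell-i$.

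Let $h$ denote entropy in units of the secret. For $1\le i<\ell$ the sets $YB_{i-1}$ and
$X_iB_i$ are qualified, and their intersection $X_iB_{i-1}$ is not. So the Shannon
inequalities give
\begin{align*}
 h(YB_{i-1})+h(X_iB_i)&\ge h(X_iB_{i-1})+h(YB_i)+1,\\
 h(X_iB_{i-1})+h(B_i)&\ge h(X_iB_i)+h(B_{i-1}).
\end{align*}
Their sum is $h(Y\mid B_{i-1})\ge h(Y\mid B_i)+1$. Hence $h(Y)\ge\ell-1$, while
$|Y|<mt$ and $n=\Theta(t^{m-1})$.
\end{proof}

Our proofs leave several questions open. Can the factor $\Lambda(n)$ in Theorem
\ref{thm:bipartite} be replaced by a constant? What is the worst-case exponent for a
fixed $m\ge3$? Do the same ratios hold with secrets of length polynomial in $n$?


\end{document}
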